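# A short proof of the Wang–Jungers–Ong theorem on the maximal invariant set of linear systems with non-convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the algorithm of Wang, Jungers and Ong, which uses linear matrix inequalities to compute the maximal invariant set of a Schur stable discrete-time linear system. The constraints are quadratic or quasi-smooth, hold strictly at the origin, and include a ball centered at the origin. Under these assumptions, which are those of the original theorem, we give a short self-contained proof that the algorithm terminates and returns the exact set. Termination follows from one matrix identity. It provides a feasible point for every problem that the algorithm solves, with the same multipliers at every iteration. The proof also bounds the number of iterations explicitly, and it applies to switched linear systems whose joint spectral radius is below one.

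## 1 Introduction

Invariant sets certify that a dynamical system will respect its constraints at all future times. They are a basic tool of constrained control (Blanchini, 1999), and they serve as terminal sets in model predictive control (Mayne et al., 2000). The maximal invariant set is the least restrictive such certificate.

Gilbert and Tan (1991) showed that finitely many time steps determine this set when the system is linear and asymptotically stable and the constraint set is a compact neighborhood of the origin. For polytopic constraints, a priori bounds on the number of steps are given in (Ossareh and Kolmanovsky, 2023). Exact stopping tests for linear difference inclusions are studied in (Wang and Axehill, 2026). With non-convex constraints, it is hard to recognize that enough steps have been taken. Polynomial constraints have been treated by lifting (Athanasopoulos and Jungers, 2016) and by sum-of-squares certificates of redundancy (Cotorruelo et al., 2020).

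Wang, Jungers and Ong (2019, 2021) proposed a stopping test made of Linear Matrix Inequalities (LMIs), obtained from the S-procedure (Boyd et al., 1994). The test is only sufficient, so finite determination of the set does not imply that it ever succeeds. Their main result is that it does succeed if the system is Schur stable and a ball is listed among the constraints. This is Theorem 1 of their 2021 paper for quadratic constraints, and Theorem 2 when quasi-smooth constraints are also present. We refer to that paper as [WJO] and follow the numbering of its arXiv version.

The proof in [WJO] has three stages:

1. A successful test implies invariance (Lemmas 1 and 4).
2. Each constraint passes its test at some iteration of its own, by a perturbation argument involving two auxiliary constants (Lemmas 2 and 5).
3. Multipliers can be carried from one iteration to the next, so that all constraints eventually pass together (Lemmas 3 and 6).

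We know of no later proof.

In this paper, the second and third stages are replaced by one identity, equation (8) below. It gives a feasible point of each LMI problem in closed form, whether or not the test succeeds at that iteration. The multipliers depend only on the radius of the ball, so there is nothing to choose for each constraint and nothing to carry forward. Both theorems of [WJO] are proved at once, and the Gilbert–Tan theorem is not used. The feasible point also gives a bound on the stopping quantity at every iteration, which [WJO] does not provide.

The ingredients have the following origins. The algorithm, and the idea of comparing late constraints with the ball, are due to [WJO]. The limit in the proof of their Lemma 2 is in fact valid for all large indices, although they state it for one, and it is the closest precedent for our argument. Our proof of correctness is the usual elementary direction of the S-procedure, as in [WJO], with one step repaired (Example 2). Identity (8) is the quadratic case of a device from polynomial optimization, where a ball constraint is used to obtain strong duality and strict feasibility (Josz and Henrion, 2016; Mai et al., 2020).

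Section 2 recalls the setting and the algorithm, and Section 3 contains the proof. Section 4 treats switched linear systems. Two examples are given in Section 5, and Section 6 concludes.

We write $\mathbb Z_0^+$ for the non-negative integers and $\mathcal I_p:=\{1,\dots,p\}$, with $\mathcal I_0=\emptyset$. The space of real symmetric $n\times n$ matrices is $\mathbb S^n$, and $P\preceq Q$ means that $Q-P$ is positive semidefinite. Vectors carry the Euclidean norm and matrices the induced norm. For $x\in\mathbb R^n$, we set $\bar x:=(x,1)\in\mathbb R^{n+1}$. The maximum of the empty set is $-\infty$.

## 2 Preliminaries

This section collects the definitions of [WJO] that are needed to state the theorem. The system and its constraints are

$$
x(t+1)=Ax(t),\qquad x(t)\in X:=\Omega\cap\Theta,\qquad t\in\mathbb Z_0^+, \tag{1}
$$

where $A\in\mathbb R^{n\times n}$ and

$$
\begin{aligned}
\Omega&:=\{x\in\mathbb R^n: x^TQ_ix+2q_i^Tx\le1,\ i\in\mathcal I_p\},\\
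\Theta&:=\{x\in\mathbb R^n: H_j(x)\le1,\ j\in\mathcal I_m\}.
\end{aligned}
$$

The matrices $Q_i\in\mathbb S^n$ may be indefinite. The case of purely quadratic constraints is $m=0$.

**Assumption 1.** All eigenvalues of $A$ have modulus less than one. Equivalently, $A^k\to0$.

**Assumption 2.** The first quadratic constraint is a ball: $Q_1=I/D_x$ and $q_1=0$ for some $D_x>0$.

**Assumption 3.** Each $H_j:\mathbb R^n\to\mathbb R$ is *quasi-smooth* with $H_j(0)=0$. That is, for some $H_j^\nabla\in\mathbb R^n$ and $L_j\ge0$,

$$
|H_j(x)-(H_j^\nabla)^Tx|\le\tfrac{L_j}{2}\|x\|^2\qquad\text{for all }x\in\Omega .
$$

Theorems 1 and 2 of [WJO] make all of these assumptions. They also require that $\Omega$ be a compact neighborhood of the origin, which follows from Assumption 2, and that the $H_j$ be continuous, which we do not need.

A nonempty set $Z\subseteq X$ is *CA-invariant* (constraint admissible invariant) if $AZ\subseteq Z$. Define

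$$
O_k:=\{x: A^\ell x\in X,\ 0\le\ell\le k\},\qquad O_\infty:=\bigcap_{k\in\mathbb Z_0^+}O_k. \tag{2}
$$

The set $O_\infty$ contains the origin and is CA-invariant. A trajectory that starts in a CA-invariant set stays in $X$, so $O_\infty$ contains every such set. It is therefore the *maximal* CA-invariant set.

The constraints are encoded by the matrices

$$
\bar Q_i:=\begin{pmatrix}Q_i&q_i\\q_i^T&-1\end{pmatrix},\quad
\bar H_j^u:=\begin{pmatrix}\frac{L_j}2I&\frac12H_j^\nabla\\\frac12(H_j^\nabla)^T&-1\end{pmatrix},\quad
\bar H_j^l:=\begin{pmatrix}-\frac{L_j}2I&\frac12H_j^\nabla\\\frac12(H_j^\nabla)^T&-1\end{pmatrix}. \tag{3}
$$

Thus $y\in\Omega$ if and only if $\bar y^T\bar Q_i\bar y\le0$ for all $i\in\mathcal I_p$, and Assumption 3 reads

$$
\bar y^T\bar H_j^l\bar y\ \le\ H_j(y)-1\ \le\ \bar y^T\bar H_j^u\bar y\qquad\text{for all }y\in\Omega. \tag{4}
$$

With $\bar A:=\operatorname{diag}(A,1)$, let

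$$
\begin{aligned}
\mathcal Q_k&:=\{(\bar A^\ell)^T\bar Q_i\bar A^\ell: i\in\mathcal I_p,\ 0\le\ell\le k\},\\
\mathcal H_k^l&:=\{(\bar A^\ell)^T\bar H_j^l\bar A^\ell: j\in\mathcal I_m,\ 0\le\ell\le k\},\\
\mathcal H_k^u&:=\{(\bar A^k)^T\bar H_j^u\bar A^k: j\in\mathcal I_m\}.
\end{aligned} \tag{5}
$$

At iteration $k$, the matrices in $\mathcal T_k:=(\mathcal Q_{k+1}\setminus\mathcal Q_k)\cup\mathcal H_{k+1}^u$ are tested against those in $\mathcal G_k:=\mathcal Q_k\cup\mathcal H_k^l$. The test is the LMI problem

$$
\mathcal R(Q,\mathcal G_k):=\inf\Big\{r\in\mathbb R:\ Q\preceq\sum_{G\in\mathcal G_k}\tau_GG+rI\ \text{ for some multipliers }\tau_G\ge0\Big\}, \tag{6}
$$

and the stopping quantity is $\mathcal R_{\max}(k):=\max_{Q\in\mathcal T_k}\mathcal R(Q,\mathcal G_k)$.

**Algorithm 1** ([WJO], Algorithm 2, or Algorithm 1 when $m=0$). Compute $\mathcal R_{\max}(k)$ for $k=0,1,2,\dots$. At the first index $k^*$ with $\mathcal R_{\max}(k^*)\le0$, stop and return $O_{k^*}$.

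## 3 The proposed proof

### 3.1 Quadratic and quasi-smooth constraints

Let $E:=\operatorname{diag}(0,\dots,0,1)\in\mathbb S^{n+1}$. This matrix describes the constant term of every constraint: $\bar x^T(-E)\bar x=-1$. The following lemma bounds the value of (6) by the distance from $Q$ to $-E$.

**Lemma 1.** *Suppose Assumption 2 holds. For every $Q\in\mathbb S^{n+1}$ and $k\in\mathbb Z_0^+$,*

$$
\mathcal R(Q,\mathcal G_k)\le\|Q+E\|-\frac1{1+D_x}. \tag{7}
$$

*Proof of Lemma 1:* Since $\bar Q_1=\operatorname{diag}(I/D_x,-1)$, we have

$$
-E=\frac{D_x}{1+D_x}\,\bar Q_1-\frac1{1+D_x}\,I. \tag{8}
$$

Adding $Q+E\preceq\|Q+E\|\,I$ to (8) gives a feasible point of (6), because $\bar Q_1\in\mathcal G_k$. Its value $r$ is the right-hand side of (7). $\Box$

To state the theorem, we measure the size of the data by

$$
a:=\max\big(\{\|Q_i\|\}_{i\in\mathcal I_p}\cup\{\tfrac12L_j\}_{j\in\mathcal I_m}\big),\qquad
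b:=\max\big(\{\|q_i\|\}_{i\in\mathcal I_p}\cup\{\tfrac12\|H_j^\nabla\|\}_{j\in\mathcal I_m}\big).
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every $k\in\mathbb Z_0^+$:*

*(i) $\displaystyle\mathcal R_{\max}(k)\le a\|A^{k+1}\|^2+b\|A^{k+1}\|-\frac1{1+D_x}$;*

*(ii) if $\mathcal R_{\max}(k)\le0$, then $O_k=O_\infty$.*

*Consequently, Algorithm 1 stops at a finite $k^*$, and $O_{k^*}=O_\infty$.*

*Proof of Theorem 1:* (i) Let $Q\in\mathcal T_k$ and $\Pi:=A^{k+1}$. By (3) and (5),

$$
Q+E=\begin{pmatrix}\Pi^TP\,\Pi&0\\0&0\end{pmatrix}+\begin{pmatrix}0&\Pi^Tv\\v^T\Pi&0\end{pmatrix}
$$

for some $P$ and $v$ with $\|P\|\le a$ and $\|v\|\le b$. Hence $\|Q+E\|\le a\|\Pi\|^2+b\|\Pi\|$, and Lemma 1 gives (i).

(ii) Let $x\in O_k$ and $y:=A^{k+1}x$. The points $x,Ax,\dots,A^kx$ lie in $\Omega\cap\Theta$. By the definition of $\Omega$ and the left half of (4), $\bar x^TG\bar x\le0$ for all $G\in\mathcal G_k$. Evaluating the LMI in (6) at $\bar x$ and taking the infimum over $r$ gives

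$$
\bar x^TQ\bar x\le\mathcal R(Q,\mathcal G_k)\,\|\bar x\|^2\le0\qquad\text{for all }Q\in\mathcal T_k .
$$

Since $\mathcal Q_{k+1}\subseteq\mathcal G_k\cup\mathcal T_k$, we obtain $y\in\Omega$. The right half of (4) therefore applies to $y$, and $\mathcal H_{k+1}^u\subseteq\mathcal T_k$ gives $y\in\Theta$. Thus $Ax\in O_k$. So $O_k$ is CA-invariant, and $O_k\subseteq O_\infty\subseteq O_k$.

Finally, $A^{k+1}\to0$, so the bound in (i) is negative for all large $k$. $\Box$

The last assertion of Theorem 1 is Theorem 2 of [WJO]. For $m=0$, it is their Theorem 1.

### 3.2 Number of iterations

Part (i) turns a decay estimate for $A$ into a bound on $k^*$. Under Assumption 1, constants $c$ and $\lambda$ as below always exist.

**Proposition 1.** *Suppose Assumptions 1–3 hold, and $\|A^t\|\le c\lambda^t$ for all $t\in\mathbb Z_0^+$, where $c\ge1$ and $0<\lambda<1$. Then*

$$
k^*\le K:=\left\lfloor\frac{\ln\big(c\,(a+b)(1+D_x)\big)}{\ln(1/\lambda)}\right\rfloor .
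$$

*Proof of Proposition 1:* Let $\kappa:=(a+b)(1+D_x)$. Since $a\ge1/D_x$, we have $\kappa>1$ and $K\ge0$. The choice of $K$ gives $\mu:=\|A^{K+1}\|<1/\kappa<1$. Hence $a\mu^2+b\mu\le(a+b)\mu<1/(1+D_x)$, and $\mathcal R_{\max}(K)<0$ by Theorem 1(i). $\Box$

**Remark 1.** Theorem 1(i) also shows that $\limsup_k\mathcal R_{\max}(k)\le-1/(1+D_x)$, which leaves room for numerical error. Suppose that the values (6) are computed with absolute error at most $\epsilon<1/(2+2D_x)$, and that one stops when all computed values are at most $-\epsilon$. The true values are then non-positive, so the output is still $O_\infty$. They are eventually below $-2\epsilon$, so the algorithm still terminates.

## 4 Switched linear systems

The proof uses Assumption 1 only through the decay of $\|A^{k+1}\|$. It therefore covers the extension outlined in Section 4.1 of [WJO].

Consider $x(t+1)=A_{\sigma(t)}x(t)$, where $A_{\sigma(t)}$ is chosen arbitrarily from a finite set $\mathcal A$. Let $\mathcal A^\ell$ be the set of products of $\ell$ matrices from $\mathcal A$, with $\mathcal A^0=\{I\}$, and let $\mu_\ell:=\max_{\Pi\in\mathcal A^\ell}\|\Pi\|$. The joint spectral radius is $\rho(\mathcal A):=\lim_{\ell\to\infty}\mu_\ell^{1/\ell}$.

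CA-invariance now means that $AZ\subseteq Z$ for every $A\in\mathcal A$. In (2) and (5), each power $A^\ell$ is replaced by all $\Pi\in\mathcal A^\ell$, and $\bar A^\ell$ by the corresponding matrices $\operatorname{diag}(\Pi,1)$. As before, $O_\infty$ is the maximal CA-invariant set.

**Proposition 2.** *Suppose $\rho(\mathcal A)<1$ and Assumptions 2 and 3 hold. Then the conclusions of Theorem 1 hold for the switched system, with $\mu_{k+1}$ in place of $\|A^{k+1}\|$.*

*Proof of Proposition 2:* Each $Q\in\mathcal T_k$ has the form displayed in the proof of Theorem 1(i) for some $\Pi\in\mathcal A^{k+1}$. This gives (i). For (ii), let $x\in O_k$ and apply the same argument as before to $y=\Pi x$, for each $\Pi\in\mathcal A^{k+1}$. All these points lie in $X$, so $Ax\in O_k$ for every $A\in\mathcal A$, and $O_k=O_\infty$. Termination follows because $\rho(\mathcal A)<1$ implies $\mu_k\to0$. $\Box$

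## 5 Illustrative examples

**Example 1.** Assumption 2 cannot be weakened to compactness of $\Omega$. Take $A=\operatorname{diag}(\frac12,\frac14)$, $m=0$, and the five constraints

$$
\pm x_1\le1,\qquad\pm x_2\le1,\qquad x_1^2-x_2^2\le1 .
$$

Then $\Omega=[-1,1]^2$ is invariant, so $O_\infty=O_0$.

Fix $k$ and let $z:=(2^k,4^k,0)$. Every matrix $G$ that comes from a linear constraint has $z^TGz=0$. The matrix that comes from the fifth constraint at time $\ell$ has $z^TGz=4^{k-\ell}-16^{k-\ell}$. This is non-positive for $\ell\le k$ and equals $3/16$ for $\ell=k+1$. Evaluating the LMI in (6) at $z$ gives

$$
\mathcal R_{\max}(k)\ge\frac{3}{16\|z\|^2}>0 ,
$$

so Algorithm 1 never stops.

Now add the redundant ball $\|x\|^2\le2$. Then $a=1$, $b=\frac12$ and $D_x=2$. Theorem 1(i) gives $\mathcal R_{\max}(1)\le\frac1{16}+\frac18-\frac13<0$, so $k^*\le1$.

**Example 2.** In the proof of Theorem 1(ii), the inclusion $y\in\Omega$ must be established before (4) is applied to $y$. Lemma 4(ii) of [WJO] omits this step. It asserts that the test for $H_j$ alone implies $H_j(A^{k+1}x)\le1$ on $O_k$.

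Take $\Omega$ to be the unit disc, $Ax=(2x_2,0)$ and $H_1(x)=\max\{0,\|x\|^2-1\}$. Assumptions 1–3 hold with $H_1^\nabla=0$ and $L_1=0$. We have $\bar A^T\bar H_1^u\bar A=-E\preceq0$, so the test for $H_1$ succeeds at $k=0$. Yet $x=(0,1)\in O_0$ and $H_1(Ax)=3$.

The theorems of [WJO] are unaffected, because the algorithm stops only when the tests for $\Omega$ succeed as well.

## 6 Conclusions

We have given a short proof that the algorithm of Wang, Jungers and Ong computes the maximal CA-invariant set in finitely many iterations, for Schur stable systems with quadratic and quasi-smooth constraints that include a ball. One fixed multiplier on the ball bounds every LMI problem at every iteration. This replaces the separate existence and propagation arguments of the original proof. It also gives an explicit iteration bound, and it carries over to switched linear systems with joint spectral radius below one.

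## References

Athanasopoulos, N. and Jungers, R. M. (2016). Computing the domain of attraction of switching systems subject to non-convex constraints. *Hybrid Systems: Computation and Control*. arXiv:1510.07483.

Blanchini, F. (1999). Set invariance in control. *Automatica* 35(11), 1747–1767.

Boyd, S., El Ghaoui, L., Feron, E. and Balakrishnan, V. (1994). *Linear Matrix Inequalities in System and Control Theory*. SIAM.

Cotorruelo, A., Kolmanovsky, I., Ramírez, D. R., Limon, D. and Garone, E. (2020). Elimination of redundant polynomial constraints and its use in constrained control. arXiv:2006.14957.

Gilbert, E. G. and Tan, K. T. (1991). Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Transactions on Automatic Control* 36(9), 1008–1020.

Josz, C. and Henrion, D. (2016). Strong duality in Lasserre's hierarchy for polynomial optimization. *Optimization Letters* 10, 3–10. arXiv:1405.7334.

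Mai, N. H. A., Lasserre, J.-B., Magron, V. and Wang, J. (2020). Exploiting constant trace property in large-scale polynomial optimization. arXiv:2012.08873.

Mayne, D. Q., Rawlings, J. B., Rao, C. V. and Scokaert, P. O. M. (2000). Constrained model predictive control: stability and optimality. *Automatica* 36(6), 789–814.

Ossareh, H. R. and Kolmanovsky, I. (2023). On complexity bounds for the maximal admissible set of linear time-invariant systems. arXiv:2302.02246.

Wang, K. and Axehill, D. (2026). The maximal robust positively invariant set for linear difference inclusions. arXiv:2609.39499.

Wang, Z., Jungers, R. M. and Ong, C. J. (2019). Computation of the maximal invariant set of linear systems with quasi-smooth nonlinear constraints. *European Control Conference*, Naples.

[WJO] Wang, Z., Jungers, R. M. and Ong, C. J. (2021). Computation of the maximal invariant set of discrete-time linear systems subject to a class of non-convex constraints. *Automatica* 125, 109463. arXiv:1912.09727.
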